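# Self-masked Gaussian copula graphical models: graph recovery from ranks with unknown margins and unknown missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-cell and other biomedical data, margins are rarely Gaussian, and the chance that a value is recorded depends on the value itself. We study Gaussian copula graphical models in which both features are unknown. Each latent coordinate passes through an arbitrary strictly increasing transformation. It is then recorded, conditionally independently of the others, with a probability that is an arbitrary function of its own value. Every variable must be recorded with overall probability bounded away from zero, but no smoothness is assumed.

We construct a rank-based estimator computed by linear programs. If the latent correlation matrix and its inverse have bounded absolute row sums, it recovers a graph with $p$ vertices, degree at most $d$ and edge strength at least $\kappa$ from order $\min(d,1/\kappa)\,\kappa^{-2}\log p$ observations. This order is also necessary for $d\ge2$, small $\kappa$ and $p\ge(d+1)^2$, even with Gaussian margins. Under a bounded spectrum alone, order $d^4\kappa^{-2}\log p$ suffices.

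For correlations bounded away from $\pm1$ and $n\gtrsim\log p$ observations, we also determine the entrywise minimax rate for the latent correlation matrix. It is $(\log p/n)^{1/4}$ in general, and $(\log p/n)^{1/2}$ when every non-isolated variable has one correlation of constant size.

## 1 Introduction

The Gaussian copula, or nonparanormal, graphical model describes variables that become jointly Gaussian after unknown increasing transformations (Liu et al., 2009). Its graph is the support of the latent precision matrix $\Omega=\Sigma^{-1}$. With complete data, rank correlations estimate $\Sigma$ entrywise at the rate $\sqrt{\log p/n}$ (Liu et al., 2012; Xue and Zou, 2012). If $\Omega$ has bounded absolute row sums, CLIME (Cai et al., 2011) then finds all edges of strength $\kappa$ from order $\kappa^{-2}\log p$ observations.

Most methods for incomplete data assume that the reason for incompleteness is understood. Städler and Bühlmann (2012) treat Gaussian data missing at random, and Augugliaro et al. (2020) treat known detection limits. Copula versions exist for values missing completely at random (Wang et al., 2014) and for hard thresholds (Yoon et al., 2020). Mai and Banerjee (2026) handle censored and randomly missing Gaussian data with a graphical horseshoe prior, and argue that neither changes the order of the statistical error. They leave copula models and data missing not at random as open directions.

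The motivating applications call for both extensions at once. Non-detects in qPCR, for example, become gradually more likely as expression decreases, rather than starting at a fixed limit (McCall et al., 2014). The two difficulties also reinforce each other. Rank methods rely on ranks estimating population quantile levels, which fails once an unknown part of each margin has been removed. Corrections for selection usually rely on a parametric margin, which a copula model does not supply.

Missingness driven by a variable's own value is called self-masking or self-censoring, and was studied for multivariate normal outcomes by Brown (1990). Even a single normal variable is not identified under it in general (Miao et al., 2016). Li et al. (2023) prove multivariate identification under positivity and completeness conditions, and estimate through parametric working models. Dai et al. (2024) show that conditional independence survives the deletion of incomplete rows, which identifies the graph. However, conditioning on $d$ variables, each recorded with probability $q$, can leave only a fraction $q^d$ of the rows. Bhattacharyya et al. (2025) obtain polynomial sample bounds for Gaussian data with known censoring sets. Feldman et al. (2024) combine Gaussian copulas with nonignorable missingness by using auxiliary marginal quantiles.

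In this paper we leave both the margins and the self-masking mechanism unspecified, and we determine how many observations graph recovery needs. Under a constant lower bound on detection rates, bounded row sums, and the mild range conditions of Theorem 3, the answer is
$$n\asymp \min(d,1/\kappa)\,\frac{\log p}{\kappa^2}.$$
Graphs of bounded degree are therefore learnable at the complete-data order. As the degree grows there is an unavoidable loss, and it is linear rather than exponential. We know of no earlier published convergence rate for this model.

The method rests on two observations. First, for two recorded variables, the ratio of their joint density to the product of their marginal densities has variation of the order of their correlation, whatever the margins and the mechanism. This gives root-$n$ estimates of functionals of its logarithm without any smoothness. Second, the latent scale of a weakly correlated variable cannot be estimated well, but the graph depends on these scales only through certain weighted sums. We estimate those sums directly, and the errors of their terms largely cancel.

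Section 2 describes the model and Section 3 the estimator. Section 4 states the theoretical results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Self-masked Gaussian copula model

### 2.1 Model specification

Let $X\sim\mathcal N_p(0,\Sigma)$, where $p\ge3$ and $\Sigma=(\rho_{jl})$ is a correlation matrix with inverse $\Omega=(\omega_{jl})$. The full data are $Y_j=h_j(X_j)$, with each $h_j$ strictly increasing. Given $X$, the indicators $R_1,\dots,R_p$ are independent, and
$$P(R_j=1\mid X)=\pi_j(X_j),\qquad \widetilde Y_j=\begin{cases}Y_j,&R_j=1,\\ *,&R_j=0.\end{cases}\tag{1}$$
We observe $n$ independent copies of $\widetilde Y$. The transformations $h_j$ and the measurable *detection curves* $\pi_j:\mathbb R\to[0,1]$ are unknown. The graph has an edge $\{j,l\}$ when $\omega_{jl}\ne0$.

A constant $\pi_j$ gives data missing completely at random. The indicator of a half-line gives left or right censoring, once the censored value is recoded as $*$. A detection curve may also oscillate or vanish on intervals.

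For a matrix $A$, we write $|A|_\infty$ for its largest absolute entry and $\|A\|_1$ for its largest absolute row sum. Throughout,
$$\varepsilon=\sqrt{\log p/n}.$$

### 2.2 The law of a recorded pair

Let $q_j=P(R_j=1)$, and let $F_j$ be the law of $X_j$ given $R_j=1$. For $j\neq l$ and $\rho=\rho_{jl}$,
$$P(R_j=R_l=1,\ X_j\in dx,\ X_l\in dy)=q_jq_l\,\mathcal K_\rho(x,y)\,F_j(dx)F_l(dy),\tag{2}$$
where $\mathcal K_\rho$ is the bivariate normal density divided by its marginals:
$$\log\mathcal K_\rho(x,y)=-\tfrac12\log(1-\rho^2)+\zeta xy-\tfrac12\rho\zeta(x^2+y^2),\qquad \zeta=\frac{\rho}{1-\rho^2}.\tag{3}$$

The detection curves do not appear in (3). This is akin to the classical invariance of odds ratios under marginal reweighting (Holland and Wang, 1987). The arguments $x,y$, however, are unknown increasing functions of the data. The interaction term determines $\rho$ only up to their scales. We recover these scales from the quadratic terms, which are of order $\rho^2$.

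## 3 Rank-based estimation

The procedure uses a lower bound $q$ on the $q_j$ and a tuning constant $K>1$. Let $[z]$ denote the point of $[1/K,K]$ nearest to $z$. A ratio with zero denominator is set to zero. If a step cannot be carried out, the output is arbitrary.

### 3.1 Grid and parameterization

Split the rows into folds 0, 1 and 2, each of size $N=\lfloor n/3\rfloor$, and put $m=\lfloor qN/10\rfloor$. Sort the first $5m$ recorded values of variable $j$ in fold 0 as $y_{j,1}<\dots<y_{j,5m}$. Define
$$\mathcal I_a=\{am+1,\dots,(a+1)m\}\quad(a=1,2,3),\qquad \mathcal I=\mathcal I_1\cup\mathcal I_2\cup\mathcal I_3.$$
For $u\in\mathcal I$, *cell $u$* of variable $j$ is $(y_{j,u-1},y_{j,u}]$. Let $J_{j,a}$ be the union of the cells with $u\in\mathcal I_a$.

Let $x_{j,u}=h_j^{-1}(y_{j,u})$ be the unobserved latent grid, and let $\xi_{j,a}$ be its average over $u\in\mathcal I_a$. The unknown scale of variable $j$ is $s_j=\xi_{j,3}-\xi_{j,1}>0$. With $S=\operatorname{diag}(s_j)$, put
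$$D=\operatorname{diag}(D_j)=S^{-2},\qquad \Gamma=S(\Sigma-I_p)S,\qquad B=S(I_p-\Omega)S.$$
Then
$$(I_p+\Gamma D)B=\Gamma.\tag{4}$$
Off the diagonal, $B_{jl}=-s_js_l\omega_{jl}$. Thus $B$ determines the graph and the signs of the partial correlations.

### 3.2 Pairwise statistics

For $(u,v)\in\mathcal I^2$, let $\mathbf 1_{uv}$ be the indicator of $\{(u',v')\in\mathcal I^2:u'\le u,\ v'\le v\}$. Every array on $\mathcal I^2$ has a unique expansion $f=\sum c_{uv}\mathbf 1_{uv}$. Define
$$\|f\|_{\rm HK}=\sum|c_{uv}|,\qquad \langle f,f'\rangle=\frac1{(5m)^2}\sum f_{uv}f'_{uv},\qquad \|f\|_\square=\max_{u,v}|\langle f,\mathbf 1_{uv}\rangle|.$$
The first norm is a discrete Hardy–Krause variation. Products and functions of arrays are taken entrywise.

Let $P_N$ be the empirical distribution of fold 1 or fold 2. For a pair $j\ne l$, form the histogram
$$f^{\rm emp}_{uv}=(5m)^2\,\frac{P_N(\widetilde Y_j\in\text{cell }u,\ \widetilde Y_l\in\text{cell }v)}{P_N(R_j=1)\,P_N(R_l=1)},$$
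and solve the linear program
$$\hat f\in\arg\min\big\{\|f'-1\|_{\rm HK}:\ \|f'-f^{\rm emp}\|_\square\le K\varepsilon,\ \ f'\ge1/K\big\}.\tag{5}$$
The reversed pair $(l,j)$ uses the transpose of $\hat f$.

Program (5) is a bivariate relative of the taut string (Davies and Kovac, 2004). The use of this variation norm to control smooth functionals follows Gill et al. (1995) and van der Laan (2017).

Put $\hat\Lambda=\log\hat f$. For $a,b\in\{1,2,3\}$, define
$$\hat\varphi_{ab}=\frac{P_N(\widetilde Y_j\in J_{j,a},\ \widetilde Y_l\in J_{l,b})}{P_N(\widetilde Y_j\in J_{j,a})\,P_N(\widetilde Y_l\in J_{l,b})},\qquad \hat T_{ab}=\operatorname*{ave}_{\mathcal I_a\times\mathcal I_b}(\hat\Lambda-\hat f)+\hat\varphi_{ab},$$
$$\hat g_u=\operatorname*{ave}_{v\in\mathcal I_3}\hat\Lambda_{uv}-\operatorname*{ave}_{v\in\mathcal I_1}\hat\Lambda_{uv},\qquad \hat Q_a=\operatorname*{ave}_{u\in\mathcal I_a}\hat g_u^2,\qquad \hat G_a=\hat T_{a3}-\hat T_{a1}.$$
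The statistic $\hat T_{ab}$ estimates a block average of (3). The interaction is measured by $\hat\beta=\hat G_3-\hat G_1$. To isolate the quadratic term we use the contrast
$$\hat\lambda=(\hat G_3-\hat G_2,\ \hat G_1-\hat G_3,\ \hat G_2-\hat G_1)/\hat\beta,$$
which is orthogonal to $(1,1,1)$ and to $\hat G$. Set
$$\hat\Delta_{l|j}=-2\sum_a\hat\lambda_a\hat T_{a1},\qquad \hat A^\circ_{l|j}=\sum_a\hat\lambda_a\hat Q_a,\qquad \hat V_{l|j}=[\hat\Delta_{l|j}/\hat A^\circ_{l|j}],$$
$$\hat\gamma=1-\hat\beta^2\hat V_{l|j}\hat V_{j|l},\qquad \hat\Gamma_{jl}=\hat\gamma\hat\beta,\qquad \hat A_{l|j}=\hat\gamma\hat A^\circ_{l|j}.$$
Here $\hat\gamma$ estimates $1-\rho_{jl}^2$, and $\hat\Delta_{l|j}\approx D_l\hat A_{l|j}$ is an estimating equation for $D_l$.

### 3.3 Estimation of the correlations

From now on, $\hat\Gamma$ is computed from fold 1 and has zero diagonal. The *partner* of $l$ is an index $l^*\ne l$ maximizing $|\hat\Gamma_{l^*l}|$. Write $\hat\Delta_l^{(i)}$ and $\hat A_l^{(i)}$ for $\hat\Delta_{l|l^*}$ and $\hat A_{l|l^*}$ computed from fold $i$. Define
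$$\bar D_l=[\hat\Delta^{(1)}_l/\hat A^{(1)}_l],\qquad \hat\Sigma=I_p+\bar D^{1/2}\hat\Gamma\bar D^{1/2}.\tag{6}$$

### 3.4 Pooling the scales

Clipping each ratio in (6) creates biases that can add up over common neighbours. For graph recovery we therefore fit all the scales jointly.

Given a tolerance $\tau>0$, let $\tilde\Gamma_{jl}=\hat\Gamma_{jl}\mathbf 1\{|\hat\Gamma_{jl}|\ge\tau\}$ and $w_l^{jk}=\tilde\Gamma_{jl}\tilde\Gamma_{lk}/\hat A^{(1)}_l$. Solve
$$\tilde D\in\operatorname*{arg\,min}_{D'\in[1/K,K]^p}\mathcal L(D'),\qquad \mathcal L(D')=\max_{j,k}\Big|\sum_l w_l^{jk}\big(\hat\Delta_l^{(2)}-D'_l\hat A_l^{(2)}\big)\Big|.\tag{7}$$

### 3.5 Reconstruction of the graph

Let $\ell$ be an upper bound on $\|\Omega\|_1$, and let $D'$ be the diagonal matrix $\tilde D$ or $\bar D$. In the spirit of CLIME, we solve (4) one column at a time:
$$\hat B_{\cdot j}\in\operatorname*{arg\,min}_{\|x\|_1\le K\ell}\ \big\|x-\hat\Gamma(e_j-D'x)\big\|_\infty.\tag{8}$$
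To recover edges of strength $\kappa$, we report the pairs $j<l$ with $|\hat B_{jl}|>\kappa/(2K)$.

The procedure uses only the missingness indicators and comparisons within columns. It solves $O(p^2)$ linear programs, each of size polynomial in $n$ and $p$.

## 4 Theoretical results

Fix $M>1$ and $q\in(0,1)$. The tuning constant $K$ is a sufficiently large function of $(M,q)$. All constants $c,C,c_1,C_0,\dots$ are positive and depend only on $(M,q)$.

**Assumption 1 (Non-degeneracy).** We have $q_j\ge q$ for all $j$, and $|\rho_{jl}|\le1-1/M$ for all $j\ne l$.

**Assumption 2 (Bounded spectrum).** The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

**Assumption 3 (Bounded row sums).** We have $\|\Sigma\|_1\le M$ and $\|\Omega\|_1\le M$.

Assumption 1 contains our only restriction on the detection curves. Assumption 2 is the spectral condition used by Mai and Banerjee (2026). Assumption 3 implies Assumption 2. It bounds two quantities familiar from the complete-data analyses of Ravikumar et al. (2011) and Cai et al. (2011), and it covers uniformly diagonally dominant precision matrices.

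The difficulty of the problem is governed by
$$r_l=\max_{j\ne l}|\rho_{jl}|,\qquad r_*=\min\{r_l:r_l>0\},\qquad \chi=\max_j\sum_{l\ne j:\ r_l>0}\frac{|\rho_{jl}|}{r_l},$$
with $r_*=1$ if $\Sigma=I_p$.

**Theorem 1 (Latent correlations).** *Let $\varepsilon\le c$.*

*(a) Under Assumption 1, with probability at least $1-1/p$,*
$$|\hat\Sigma-\Sigma|_\infty\le C\min\{\sqrt\varepsilon,\ \varepsilon/r_*\}.$$

*(b) Let $p\ge9$ and $0<r\le c$. For every estimator $\check\Sigma$ there is a model satisfying Assumptions 1 and 3, with $r_*\ge r$, under which $|\check\Sigma-\Sigma|_\infty\ge c\min\{\sqrt\varepsilon,\varepsilon/r\}$ with probability at least $1/2$.*

**Theorem 2 (Rescaled precision matrix).** *Suppose Assumption 1 holds and $\varepsilon\le c$.*

*(a) Under Assumption 3, take $D'=\tilde D$, $\ell=M$ and any $\tau$ with $C_0\sqrt{1+\chi}\,\varepsilon\le\tau\le1$. With probability at least $1-1/p$,*
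$$|\hat B-B|_\infty\le C\tau.$$
*Moreover, $\chi\le M/r_*$, and $\chi\le M^2(d+1)$ if the graph has degree at most $d$.*

*(b) Under Assumption 2, suppose the degree is at most $d$, where $d\ge1$. Take $D'=\bar D$ and $\ell=M\sqrt{d+1}$. With probability at least $1-1/p$, $|\hat B-B|_\infty\le Cd^2\varepsilon$.*

*On both events, $1/K\le s_j^2\le K$ for every $j$.*

For $d\ge2$ and $0<\kappa\le1$, call $\Omega$ *$(d,\kappa)$-sparse* if its graph has degree at most $d$ and $|\omega_{jl}|\ge\kappa$ on every edge. Let $\mathcal G(d,\kappa)$ be the class of models (1) that satisfy Assumptions 1 and 3 and have $(d,\kappa)$-sparse $\Omega$. Put $d_\kappa=\min(d,1/\kappa)$.

**Theorem 3 (Sample size for graph recovery).**

*(a) If $n\ge Cd_\kappa\kappa^{-2}\log p$, then for every model in $\mathcal G(d,\kappa)$ the estimator of Theorem 2(a), with $\tau=c_1\kappa$, recovers the graph with probability at least $1-1/p$.*

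*(b) Let $\kappa\le c$, $p\ge(d_\kappa+1)^2$ and $n\le c\,d_\kappa\kappa^{-2}\log p$. Then every estimator returns a wrong graph with probability at least $1/2$ for some model in $\mathcal G(d,\kappa)$ with centred Gaussian margins. If also $\kappa d\log d\le c$, this model can be taken to have nondecreasing detection curves.*

*(c) Suppose only that Assumptions 1 and 2 hold and that $\Omega$ is $(d,\kappa)$-sparse. If $n\ge Cd^4\kappa^{-2}\log p$, the estimator of Theorem 2(b) recovers the graph with probability at least $1-1/p$.*

**Discussion of the results.** The lower bounds use Gaussian margins, while the upper bounds allow arbitrary continuous ones. Once the detection curves are unknown, unknown margins therefore cost at most a further constant factor in these problems.

Zeros are easier to locate than correlations are to estimate. Inserting the worst-case bound of Theorem 1 into CLIME would require order $\kappa^{-4}\log p$ observations. Theorem 2 avoids this because the poorly estimated quantities are scales, and rescaling preserves zeros.

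The factor $d$ comes from common neighbours. Suppose two variables share $d$ neighbours, each attached with a small weight $w$. To decide whether the two are adjacent, one must subtract the contributions of these neighbours. Each contribution is $w^2$ times a variance that the data determine only to accuracy $1/(w^2\sqrt n)$. The $d$ errors combine to $\sqrt{d/n}$.

This loss disappears when $r_*$ is bounded below. In that case $\chi\le M/r_*$ is bounded, and Theorem 2(a) gives the complete-data order at every degree.

## 5 Discussion and conclusion

A latent Gaussian graph can be recovered from ranks without modelling the margins or the detection curves. Under Assumptions 1 and 3, and in the range of Theorem 3(b), the sample size exceeds the complete-data order by exactly a factor of order $\min(d,1/\kappa)$. The principle that incomplete observation leaves the difficulty unchanged thus survives for bounded degree and fails for growing degree.

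Several questions remain. Under a bounded spectrum alone, our upper and lower bounds differ by a power of $d$. The analysis needs conditionally independent indicators and a fixed fraction of each variable recorded on a continuous scale, so it does not cover shared batch failures or purely ordinal data. We have not optimized the constants or studied the method numerically. A posterior distribution attaining these rates would also be valuable for uncertainty quantification.

## Appendix A: Proofs

Constants, including those implicit in $O(\cdot)$, depend only on $(M,q)$ and may change between occurrences. The upper bounds are proved on the event $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$ of Lemma 1, which has probability at least $1-3/(4p)$. On this event, $|\Gamma_{jl}|\asymp|\rho_{jl}|$ for $j\neq l$.

### A.1 Main proofs

**Proof of Theorem 1.**

*(a)* Suppose $r_l\ge C_2\varepsilon$, with $C_2$ large. Lemma 1(i) and the choice of $l^*$ give $|\rho_{l^*l}|\ge cr_l\ge C_1\varepsilon$. Lemma 1(ii) then gives $|\hat\Delta_l^{(1)}/\hat A_l^{(1)}-D_l|\le C\varepsilon/r_l^2$. Clipping cannot increase the error, and it bounds the error by $K$.

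If instead $r_l<C_2\varepsilon$, then $r_l^2\le\varepsilon$. In both cases,
$$|\bar D_l-D_l|\le C\min\{1,\varepsilon/r_l^2\}.\tag{9}$$
Since $\rho_{jl}=\Gamma_{jl}\sqrt{D_jD_l}$ and $|\rho_{jl}|\le\min(r_j,r_l)$,
$$|\hat\Sigma_{jl}-\rho_{jl}|\le C\varepsilon+C\sum_{i\in\{j,l\}}\min\{r_i,\varepsilon/r_i\}.$$
Each minimum is either zero or at most $\min\{\sqrt\varepsilon,\varepsilon/r_*\}$. This proves (a).

*(b)* Apply Lemma 4 with $\nu=1$, $w=4\max(r,\sqrt\varepsilon)$, $\eta=c'\varepsilon/w^2$ and $T=\infty$. Here $n\eta^2w^4=c'^2\log p$, so its conditions hold when $c'$, $r$ and $\varepsilon$ are small.

By (20), the correlation between a hub and the leaf is
$$\frac{\operatorname{Cov}(Y_1,t)/\operatorname{sd}(Y_1)}{\sqrt{(1+\eta)^{-1}+\operatorname{Var}t}}.$$
Neither the numerator nor $\operatorname{Var}t$ depends on $\eta$. For small $w$, the numerator lies in $[w/2,2w]$ and $\operatorname{Var}t\le1$. Hence all the models of Lemma 4 have $r_*\ge r$. Their correlation matrices are pairwise at distance at least $c\eta w\ge c\min\{\sqrt\varepsilon,\varepsilon/r\}$.

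An estimator with error below half this distance identifies the model. Lemma 4(iii) completes the proof. ∎

**Proof of Theorem 2.** The bounds on $s_j$ are part of Lemma 1. We use the following consequence of $I_p-\Omega=\Omega(\Sigma-I_p)$:
$$|(I_p-\Omega)_{kl}|\le\|\Omega\|_1\,r_l\qquad\text{for all }k,l.\tag{10}$$

*Step 1: Reduction to the scales.* Put $\delta=D'-D$, a diagonal matrix with entries bounded by $K$. We claim that
$$|\hat B-B|_\infty\le C\ell\,\big(|\Gamma\delta B|_\infty+\ell\varepsilon\big).\tag{11}$$

Fix $j$, and write $x^*=B_{\cdot j}$ and $\hat x=\hat B_{\cdot j}$. Since $\ell\ge\|\Omega\|_1\ge1$, we have $\|x^*\|_1\le2\ell\max_i s_i^2$. So $x^*$ is feasible in (8) for large $K$.

Let $H=I_p+\Gamma D=S\Sigma S^{-1}$. By (4),
$$\mathcal R(x):=x-\Gamma(e_j-D'x)=H(x-x^*)+\Gamma\delta x.$$
On the feasible set, the objective in (8) is within $C\ell\varepsilon$ of $\|\mathcal R(x)\|_\infty$. Therefore
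$$\|\mathcal R(\hat x)\|_\infty\le\|\mathcal R(x^*)\|_\infty+C\ell\varepsilon\le|\Gamma\delta B|_\infty+C\ell\varepsilon.$$

Put $z=e_j-D'\hat x$, so that $\hat x=\mathcal R(\hat x)+\Gamma z$ and $\|z\|_1\le C\ell$. As $H^{-1}\Gamma=B$,
$$\hat x-x^*=H^{-1}\mathcal R(\hat x)-B\delta\hat x=(H^{-1}-B\delta)\mathcal R(\hat x)-B\delta\Gamma z.$$
Now $\|H^{-1}-B\delta\|_1\le C\ell$, and $B\delta\Gamma$ is the transpose of $\Gamma\delta B$. This proves (11).

*Step 2: Part (b).* Each row of $\Omega$ has Euclidean norm at most $M$ and at most $d+1$ nonzero entries, so $\|\Omega\|_1\le\ell$. By (9) and (10), each of the at most $d+1$ nonzero terms of $\sum_l\Gamma_{kl}\delta_lB_{lj}$ is bounded by $C\ell r_l^2|\delta_l|\le C\ell\varepsilon$. Hence (11) gives $|\hat B-B|_\infty\le Cd\ell^2\varepsilon\le Cd^2\varepsilon$.

*Step 3: The weights in part (a).* For large $C_0$ we have $|\hat\Gamma-\Gamma|_\infty\le\tau/2$. Consequently,
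$$|\tilde\Gamma_{jl}|\le2|\Gamma_{jl}|,\qquad |\tilde\Gamma-\Gamma|_\infty\le2\tau.\tag{12}$$

Call $l$ active if $|\hat\Gamma_{l^*l}|\ge\tau$. Only active indices have nonzero weights, and the sums in Steps 3 to 5 run over them. For active $l$,
$$|\Gamma_{l^*l}|\ge\max\{\tau/2,\ \tfrac13\max_k|\Gamma_{kl}|\},$$
so $|\rho_{l^*l}|\ge c\max(\tau,r_l)\ge C_1\varepsilon$. Lemma 1(ii) thus applies in both folds.

It follows that $|w_l^{jk}|\le C|\rho_{jl}|/r_l\le C$ for $l\ne j$, while $w^{jk}_j=0$. Using $\|\Sigma\|_1\le M$ for the last inequality below,
$$\sum_l|w_l^{jk}|\le C\chi,\qquad \sum_l(w_l^{jk})^2\le C\chi,\qquad \sum_l|w_l^{jk}|\,r_l\le C.\tag{13}$$

*Step 4: Cancellation at the true scales.* Condition on folds 0 and 1, which fixes the weights and the partners. Let
$$\Psi^{jk}=\sum_lw_l^{jk}\,\phi_{l^*}\phi'_{l|l^*},$$
with $\phi,\phi'$ as in Lemma 1. By (13), $|\Psi^{jk}|\le C\chi$. By Lemma 3 and (13), $\operatorname{Var}\Psi^{jk}\le C\chi$.

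Bernstein's inequality in fold 2 and a union bound show that, except with probability $1/(4p)$,
$$\max_{j,k}|(P_N-P)\Psi^{jk}|\le C(\varepsilon\sqrt\chi+\varepsilon^2\chi).$$
The remainder in (14) is $O(\varepsilon r_l+\varepsilon^2/\tau)$ for active $l$. Summing it with (13), and using $\varepsilon\sqrt{1+\chi}\le\tau\le1$, gives
$$\mathcal L(D)\le C\big(\varepsilon\sqrt\chi+\varepsilon^2\chi+\varepsilon+\varepsilon^2\chi/\tau\big)\le C\tau.$$

*Step 5: The pooled scales.* Since $\mathcal L(\tilde D)\le\mathcal L(D)$, the triangle inequality yields
$$\max_{j,k}\Big|\sum_l\tilde\Gamma_{jl}\tilde\Gamma_{lk}\frac{\hat A_l^{(2)}}{\hat A_l^{(1)}}\delta_l\Big|\le C\tau.$$
By Lemma 1(ii), the ratio is $1+O(\varepsilon/r_l)$. Replacing it by 1 changes the sum by at most $C\varepsilon\sum_l|\rho_{jl}|\le C\varepsilon$. Thus $|\tilde\Gamma\delta\tilde\Gamma|_\infty\le C\tau$.

Both $\Gamma$ and $\tilde\Gamma$ are symmetric with bounded row sums, so (12) gives $|\Gamma\delta\Gamma|_\infty\le C\tau$. By (4), $B=\Gamma(I_p-DB)$, and the columns of $I_p-DB$ have bounded $\ell_1$ norm. Hence $|\Gamma\delta B|_\infty\le C\tau$, and (11) gives the stated error bound.

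*Step 6: Bounds on $\chi$.* The bound $\chi\le M/r_*$ is immediate. From $\Sigma-I_p=\Sigma(I_p-\Omega)$ and (10),
$$\sum_{l\ne j:\,r_l>0}\frac{|\rho_{jl}|}{r_l}\le\sum_k|\rho_{jk}|\sum_{l:\,r_l>0}\frac{|(I_p-\Omega)_{kl}|}{r_l}\le M\cdot M(d+1).\qquad∎$$

**Proof of Theorem 3.**

*(a) and (c).* On the events of Theorem 2, $|B_{jl}|\ge\kappa/K$ on edges and $B_{jl}=0$ on non-edges. Recovery is therefore exact if $|\hat B-B|_\infty<\kappa/(2K)$.

In $\mathcal G(d,\kappa)$ the degree is at most $\min(d,M/\kappa)$, so $1+\chi\le Cd_\kappa$. Choose $c_1\le1$ so that the bound $C\tau$ of Theorem 2(a) is below $\kappa/(2K)$ at $\tau=c_1\kappa$. The assumed sample size ensures $\tau\ge C_0\sqrt{1+\chi}\,\varepsilon$ and $\varepsilon\le c$. This proves (a). Part (c) follows in the same way from Theorem 2(b).

*(b)* With $a_0$ and $\eta_0$ from Lemma 4, take
$$\nu=\min\Big\{d-1,\ \Big\lfloor\frac{a_0^2\eta_0}{2\kappa}\Big\rfloor\Big\},\qquad w=\frac{a_0}\nu,\qquad \eta=\frac{2\kappa\nu}{a_0^2},\qquad T=\infty.$$
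For small $\kappa$ we have $\max(1,c\,d_\kappa)\le\nu\le d_\kappa-1$, $\eta\le\eta_0$ and $w\ge2\kappa$.

The entry joining the hubs is $\eta\nu w^2=2\kappa$ in $\Theta_\eta$ and zero in $\Theta_0$. By Lemma 4(i), all the models belong to $\mathcal G(d,\kappa)$, and their graphs are distinct. Since $n\nu\eta^2w^4=4n\kappa^2/\nu$, Lemma 4(iii) gives the lower bound.

For the last assertion, take $T^2=32\log(1/w)$ instead. If $\kappa d\log d\le c$, then $\eta T^2=64\kappa\nu a_0^{-2}\log(\nu/a_0)\le\vartheta$, and Lemma 4(ii) applies. ∎

### A.2 Auxiliary results

#### A.2.1 Lemmas for the upper bounds

Below, $P$ denotes expectation over a new row with fold 0 held fixed.

**Lemma 1 (Pairwise statistics).** *Suppose Assumption 1 holds and $\varepsilon\le c$. There are events $\mathcal E_i$, $i=0,1,2$, each determined by fold $i$ and each of probability at least $1-1/(4p)$, with the following properties.*

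*On $\mathcal E_0$, $c\le s_j\le C$ for all $j$, with constants not involving $K$. On $\mathcal E_0\cap\mathcal E_i$, $i=1,2$, the statistics of fold $i$ satisfy the following for all $j\ne l$, with $\rho=\rho_{jl}$.*

*(i) $|\hat\Gamma_{jl}-\Gamma_{jl}|\le C\varepsilon$.*

*(ii) If $|\rho|\ge C_1\varepsilon$, then $\hat A_{l|j}\ge c\rho^2$, $|\hat A_{l|j}-A_{l|j}|\le C\varepsilon|\rho|$, and*
$$\hat\Delta_{l|j}-D_l\hat A_{l|j}=(P_N-P)(\phi_j\phi'_{l|j})+O\big(\varepsilon|\rho|+\varepsilon^2/|\rho|\big)=O(\varepsilon).\tag{14}$$
*Here $A_{l|j}$ is a number, and $\phi_j$ and $\phi'_{l|j}$ are centred functions of $\widetilde Y_j$ and $\widetilde Y_l$ respectively, bounded by $C$. All three depend on the sample only through fold 0.*

**Proof.**

*Step 1: The events and the grid.* Let $\hat F_j$ be the empirical law of $x_{j,1},\dots,x_{j,5m}$. Let $\mathcal E_0$ be the event that every column of fold 0 has at least $5m$ recorded values and that $\sup_x|\hat F_j(x)-F_j(x)|\le C\varepsilon$ for all $j$. The Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities give the required probability.

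For $i=1,2$, let $\mathcal E_i$ be the event that $|P_N-P|\le C\varepsilon$ on all sets $\{R_j=1,X_j\in J\}$, with $J$ an interval, and on all intersections of two such sets. For each pair of variables these sets form a class of bounded VC dimension. The uniform deviation over such a class exceeds $C\sqrt{(1+t)/N}$ with probability at most $e^{-t}$. A union bound over pairs gives the required probability.

The density of $F_j$ is at most $1/q$ times the standard normal density. For small $\varepsilon$ and $m\le u,u'\le4m$, it follows that
$$|x_{j,u}|\le L:=\Phi^{-1}(1-q/6),\qquad x_{j,u'}-x_{j,u}\ge q/20\quad\text{if }u'-u\ge m/2.\tag{15}$$
In particular, $q/20\le s_j\le2L$. Also $P(\widetilde Y_j\in J_{j,a})\ge q/6$.

*Step 2: The fitted array.* Put $f_{uv}=\mathcal K_\rho(x_{j,u},x_{l,v})$ and $\Lambda=\log f$. By monotonicity, the arrays $(u,v)\mapsto x_{j,u}$ and $(u,v)\mapsto x_{l,v}$ have HK norm at most $3L$. So (3) and Lemma 2(i) give
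$$\|\Lambda\|_{\rm HK}\le C|\rho|,\qquad \|f-1\|_{\rm HK}\le e^{\|\Lambda\|_{\rm HK}}-1\le C|\rho|,\qquad f\ge c.$$

Let $\mathcal B=(x_{j,m},x_{j,u}]\times(x_{l,m},x_{l,v}]$. By (2) and the definition of $\mathcal E_i$,
$$\langle f^{\rm emp},\mathbf 1_{uv}\rangle=\int_{\mathcal B}\mathcal K_\rho\,dF_j\,dF_l+O(\varepsilon),\qquad\text{while}\qquad\langle f,\mathbf 1_{uv}\rangle=\int_{\mathcal B}\mathcal K_\rho\,d\hat F_j\,d\hat F_l.$$

If two distribution functions differ by at most $\varepsilon'$, the corresponding integrals of a $C^1$ function $\psi$ over an interval differ by at most $\varepsilon'(2\sup|\psi|+\int|\psi'|)$. This follows by integration by parts. On $[-L,L]^2$ we have $|\mathcal K_\rho-1|+|\nabla\mathcal K_\rho|\le C|\rho|$. Applying the bound in each variable in turn gives $\|f^{\rm emp}-f\|_\square\le C\varepsilon$.

No constant so far involves $K$. Hence $f$ is feasible in (5) for large $K$, and
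$$\|\hat f-1\|_{\rm HK}\le C|\rho|,\qquad\|\hat f-f\|_\square\le2K\varepsilon.$$

Write
$$\hat\Lambda-\Lambda=(\hat f-f)(1+z),\qquad z=\int_0^1\Big(\frac1{f+t(\hat f-f)}-1\Big)dt.$$
The functions $\log(1+x)$ and $(1+x)^{-1}-1$ on $[1/K-1,\infty)$ extend to $C^2$ functions on $\mathbb R$ with bounded first and second derivatives. Lemma 2(ii) therefore gives $\|\hat\Lambda\|_{\rm HK}+\|z\|_{\rm HK}\le C|\rho|$. By Lemma 2(i),
$$\|\hat\Lambda-\Lambda\|_\square\le C\varepsilon,\qquad\|(\hat\Lambda-\hat f)-(\Lambda-f)\|_\square\le C\varepsilon|\rho|.\tag{16}$$

*Step 3: The block statistics.* Let $T_{ab}$ be the average of $\Lambda$ over $\mathcal I_a\times\mathcal I_b$. Define $g_u$, $Q_a$, $G_a$, $\beta$, $\lambda$ and $A^\circ$ from $\Lambda$ and $T$ by the formulas of Section 3.2. Introduce the bounded centred variables
$$Z_{j,a}=\frac{\mathbf 1\{\widetilde Y_j\in J_{j,a}\}}{P(\widetilde Y_j\in J_{j,a})}-1,$$
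and put $\varphi_{ab}=1+P(Z_{j,a}Z_{l,b})$.

By (2), $\varphi_{ab}$ is the mean of $\mathcal K_\rho$ under the normalized restrictions of $F_j$ and $F_l$ to the two blocks. The block average of $f$ is the same mean under $\hat F_j$ and $\hat F_l$. Integration by parts applied to $\mathcal K_\rho-1$ shows that these differ by $O(\varepsilon|\rho|)$. Also $\varphi_{ab}-1=O(|\rho|)$.

Next,
$$\hat\varphi_{ab}-1=\frac{P_N(Z_{j,a}Z_{l,b})-P_NZ_{j,a}\,P_NZ_{l,b}}{(1+P_NZ_{j,a})(1+P_NZ_{l,b})},$$
and each empirical mean here is within $C\varepsilon$ of its expectation. Block indicators have HK norm at most 4. Combining these facts with (16),
$$\hat T_{ab}-T_{ab}=(P_N-P)(Z_{j,a}Z_{l,b})+O(\varepsilon|\rho|+\varepsilon^2)=O(\varepsilon).\tag{17}$$

Furthermore, $\hat Q_a-Q_a=25\langle W,\hat\Lambda-\Lambda\rangle$, where
$$W_{uv}=(\hat g_u+g_u)\,\mathbf 1\{u\in\mathcal I_a\}\,\big(\mathbf 1\{v\in\mathcal I_3\}-\mathbf 1\{v\in\mathcal I_1\}\big).$$
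Freezing the second index of an array does not increase its HK norm, so $\|W\|_{\rm HK}\le C|\rho|$. By (16),
$$|\hat Q_a-Q_a|\le C\varepsilon|\rho|.\tag{18}$$

*Step 4: Exact identities.* By (3), for constants $b_1=O(\rho^2)$ and $b_2$,
$$g_u=\zeta s_lx_{j,u}+b_1,\qquad \operatorname*{ave}_{v\in\mathcal I_1}\Lambda_{uv}=b_2+\zeta\xi_{l,1}x_{j,u}-\tfrac12\rho\zeta x_{j,u}^2.$$
Hence $\beta=\zeta s_js_l$ and $\Gamma_{jl}=(1-\rho^2)\beta$.

Put $V=V_{l|j}=(1-\rho^2)D_l$. Then $V\zeta^2s_l^2=\rho\zeta$ and $\beta^2V_{l|j}V_{j|l}=\rho^2$. The second expression above is thus a quadratic polynomial in $g_u$. Averaging it over $u\in\mathcal I_a$ gives
$$T_{a1}=\alpha_0+\alpha_1G_a-\tfrac12VQ_a,\qquad \alpha_1=\xi_{l,1}/s_l+Vb_1=O(1),\tag{19}$$
where $\alpha_0$ does not depend on $a$.

For $\rho\ne0$,
$$\lambda=(\xi_{j,3}-\xi_{j,2},\ \xi_{j,1}-\xi_{j,3},\ \xi_{j,2}-\xi_{j,1})/s_j.$$
This vector has entries in $[-1,1]$ and does not depend on $l$. By multilinearity of the Vandermonde determinant,
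$$A^\circ=\frac{\zeta^2s_l^2}{s_j}\operatorname*{ave}_{(u,u',u'')\in\mathcal I_1\times\mathcal I_2\times\mathcal I_3}(x_{j,u'}-x_{j,u})(x_{j,u''}-x_{j,u})(x_{j,u''}-x_{j,u'}).$$
All terms are positive, and by (15) a fixed fraction of them are at least $(q/20)^3$. Thus $c\rho^2\le A^\circ\le C\rho^2$. We take $K$ large enough that all $D_l$ and $V_{l|j}$ lie in $[1/K,K]$.

*Step 5: Conclusion.* By (17), $|\hat\beta-\beta|\le C\varepsilon$ for every pair.

Suppose $|\rho|\ge C_1\varepsilon$, with $C_1$ large. Then $|\hat\beta|\ge|\beta|/2$ and $|\hat\lambda-\lambda|\le C\varepsilon/|\rho|$. Since $Q_a=O(\rho^2)$, (18) gives
$$|\hat A^\circ-A^\circ|\le C\varepsilon|\rho|\le A^\circ/2.$$
The vector $\hat\lambda$ is orthogonal to $(1,1,1)$ and to $\hat G$. So (19) yields
$$\hat\Delta-V\hat A^\circ=-2\sum_a\hat\lambda_a\Big\{(\hat T_{a1}-T_{a1})-\alpha_1(\hat G_a-G_a)+\tfrac12V(\hat Q_a-Q_a)\Big\}.$$
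The braces are $O(\varepsilon)$, so replacing $\hat\lambda$ by $\lambda$ costs $O(\varepsilon^2/|\rho|)$. By (17) and (18), $\hat\Delta-V\hat A^\circ$ has the expansion in (14), with
$$\phi_j=-2\sum_a\lambda_aZ_{j,a},\qquad\phi'_{l|j}=Z_{l,1}-\alpha_1(Z_{l,3}-Z_{l,1}).$$

In particular, $|\hat V_{l|j}-V_{l|j}|\le C\varepsilon/\rho^2$, and the same holds with $j$ and $l$ exchanged. Since $\beta^2=O(\rho^2)$,
$$|\hat\gamma-(1-\rho^2)|\le C\varepsilon.$$
This bound also holds when $|\rho|<C_1\varepsilon$, because then $\hat\beta=O(\varepsilon)$ and the $\hat V$ are bounded. Part (i) follows.

For (ii), put $A_{l|j}=(1-\rho^2)A^\circ$. We have $\hat A_{l|j}=(1-\rho^2)\hat A^\circ+O(\varepsilon\rho^2)$, and hence $D_l\hat A_{l|j}=V\hat A^\circ+O(\varepsilon\rho^2)$. All the claims now follow from the corresponding ones for $\hat A^\circ$. ∎

**Lemma 2 (Variation norm).**

*(i) We have $\max|f_{uv}|\le\|f\|_{\rm HK}$ and $|\langle f,f'\rangle|\le\|f\|_{\rm HK}\|f'\|_\square$. Moreover, $\|ff'\|_{\rm HK}\le\|f\|_{\rm HK}\|f'\|_{\rm HK}$ and $\|ff'\|_\square\le\|f\|_{\rm HK}\|f'\|_\square$.*

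*(ii) If $\psi\in C^2(\mathbb R)$ and $\psi(0)=0$, then $\|\psi(f)\|_{\rm HK}\le\|\psi'\|_\infty\|f\|_{\rm HK}+\|\psi''\|_\infty\|f\|_{\rm HK}^2$.*

**Proof.** A product of two basis arrays $\mathbf 1_{uv}$ is again a basis array. Part (i) follows by expanding in this basis.

For (ii), extend $f$ by zero to the index $4m+1$. Then $c_{uv}=f_{uv}-f_{u+1,v}-f_{u,v+1}+f_{u+1,v+1}$. Call these four values $z_0,z_1,z_2,z_3$. The corresponding coefficient of $\psi(f)$ is
$$\{\psi(z_0)-\psi(z_1+z_2-z_3)\}+\{\psi(z_1+z_2-z_3)-\psi(z_1)-\psi(z_2)+\psi(z_3)\}.$$
Its absolute value is at most $\|\psi'\|_\infty|c_{uv}|+\|\psi''\|_\infty|z_1-z_3||z_2-z_3|$. Here $|z_1-z_3|\le\sum_{u'}|c_{u'v}|$ and $|z_2-z_3|\le\sum_{v'}|c_{uv'}|$. Summing over $(u,v)$ finishes the proof. ∎

**Lemma 3 (Variance of bilinear forms).** *Suppose Assumption 2 holds. For each $j$, let $\phi_j$ and $\phi'_j$ be centred functions of $\widetilde Y_j$, bounded by 1. Then*
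$$\operatorname{Var}\Big(\sum_{j\ne l}c_{jl}\phi_j\phi'_l\Big)\le4M^4\sum_{j\ne l}c_{jl}^2.$$

**Proof.** Realize $R_j=\mathbf 1\{\Phi(X'_j)\le\pi_j(X_j)\}$, with $X'$ standard normal and independent of $X$. Let $\mathcal F_{-j}$ be generated by $(X_k,X'_k)_{k\ne j}$. We first show that every square-integrable $F$ satisfies
$$\operatorname{Var}F\le M^2\sum_jE\operatorname{Var}(F\mid\mathcal F_{-j}).$$
This is a spectral gap bound for the Gaussian Gibbs sampler (see Amit, 1996), and the argument is short.

The vector $(\Omega^{1/2}X,X')$ is standard normal in $\mathbb R^{2p}$. Let $\Pi_j$ be the orthogonal projection onto the span of $(\Omega^{1/2}e_j,0)$ and $(0,e_j)$. Then
$$\sum_j\Pi_j=\big(\Omega^{1/2}\operatorname{diag}(\Omega)^{-1}\Omega^{1/2}\big)\oplus I_p\succeq M^{-2}I.$$
On the Hermite chaos of degree $k\ge1$, conditional expectation given $\mathcal F_{-j}$ acts as $(I-\Pi_j)^{\otimes k}$. Moreover,
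$$I-(I-\Pi_j)^{\otimes k}\succeq\Pi_j\otimes I^{\otimes(k-1)}.$$
Summing over $j$ and $k$ gives the inequality.

Applied to linear forms, it gives $E(\sum_la_l\phi_l)^2\le M^2\sum_la_l^2$, and likewise for $\phi'$. For the bilinear form $F$ in the lemma, keeping only the terms that involve coordinate $j$ gives
$$E\operatorname{Var}(F\mid\mathcal F_{-j})\le E\Big(\phi_j\sum_lc_{jl}\phi'_l+\phi'_j\sum_kc_{kj}\phi_k\Big)^2\le2M^2\Big(\sum_lc_{jl}^2+\sum_kc_{kj}^2\Big).$$
Summing over $j$ and applying the inequality once more proves the lemma. ∎

#### A.2.2 Lemma for the lower bounds

A *block* consists of two hubs $Y_1,Y_2$ and $\nu\ge1$ further variables, called leaves. It is centred Gaussian with precision matrix
$$\Theta_\eta=\begin{pmatrix}I_2+\eta\nu w^2\mathbf 1_{2\times2}&-w\mathbf 1_{2\times\nu}\\-w\mathbf 1_{\nu\times2}&(1+\eta)^{-1}I_\nu\end{pmatrix},$$
where $\mathbf 1_{a\times b}$ is a matrix of ones. The latent $X_j$ are the standardized $Y_j$.

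Hubs are always recorded. With $\vartheta=\frac18\log(1/q)$, a leaf with value $y$ is recorded with probability
$$\pi^{(\eta)}(y)=\sqrt{q(1+\eta)}\,\exp\Big\{\vartheta\max\big(-1,\min(1,y/T)\big)-\frac{\eta\min(y^2,T^2)}{2(1+\eta)}\Big\}.$$

Form $b=\lfloor p/(\nu+2)\rfloor$ independent blocks. Any remaining variables are independent, standard normal and always recorded. In model 0, every block uses $(\Theta_0,\pi^{(0)})$. In model $i\in\{1,\dots,b\}$, block $i$ uses $(\Theta_\eta,\pi^{(\eta)})$ instead.

**Lemma 4.** *There are $a_0,\eta_0\in(0,1)$, depending only on $(M,q)$, such that the following hold whenever $0<w\le a_0/\nu$, $0<\eta\le\eta_0$ and $32\log(1/w)\le T^2\le\infty$.*

*(i) All the models satisfy Assumptions 1 and 3. Within a block, $\Omega$ has the same support as the block's precision matrix $\Theta$, and $|\omega_{jl}|\ge|\Theta_{jl}|/2$.*

*(ii) If $\eta T^2\le\vartheta$, all the detection curves are nondecreasing.*

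*(iii) If $p\ge(\nu+2)^2$ and $n\nu\eta^2w^4\le c\log p$, every rule for choosing among the $b+1$ models errs with probability at least $1/2$ under one of them.*

**Proof.** Take $\eta_0=\min(a_0,\vartheta,1/16)$.

*(i)* We have $\|\Theta_\eta-I\|_1\le3a_0$, and hence $\|\Theta_\eta^{-1}-I\|_1\le3a_0/(1-3a_0)$. The same holds at $\eta=0$. For small $a_0$, all variances lie in $[1/2,2]$, and the standardized matrices $\Sigma$ and $\Omega$ are as close to the identity in $\|\cdot\|_1$ as we wish. This gives the claims about the matrices.

Next, $\pi^{(\eta)}\le\sqrt q\,e^{2\vartheta}=q^{1/4}<1$. Jensen's inequality gives $E\pi^{(\eta)}(Y_l)\ge\sqrt q\,e^{-\vartheta-\eta}\ge q$.

*(ii)* The function $\log\pi^{(\eta)}$ is continuous, and constant on each side of $[-T,T]$. Inside that interval its derivative is at least $\vartheta/T-\eta T\ge0$.

*(iii)* The marginal precision of the hubs is the Schur complement $I_2-\nu w^2\mathbf 1_{2\times2}$, which does not depend on $\eta$. Given the hubs, the leaves are independent, with
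$$Y_l\mid Y_1,Y_2\sim\mathcal N\big((1+\eta)t,\ 1+\eta\big),\qquad t=w(Y_1+Y_2).\tag{20}$$
For a leaf recorded at $y$, the conditional likelihood ratio of $\eta$ against 0 is therefore
$$\mathcal Q(y)=\exp\Big\{\frac{\eta\,(y^2-T^2)_+}{2(1+\eta)}-\frac{\eta t^2}2\Big\}.$$

Let $E_0$ denote expectation at $\eta=0$. The conditional probability of $*$ is at least $1-q^{1/4}$ at $\eta=0$, and it changes by $-E_0[R_l(\mathcal Q(Y_l)-1)\mid t]$. So the conditional chi-squared divergence for one leaf is at most $CE_0[(\mathcal Q(Y_l)-1)^2\mid t]$.

For $\alpha,\alpha'\ge0$ we have $|e^{\alpha-\alpha'}-1|\le\alpha e^\alpha+\alpha'$. Hence
$$E_0(\mathcal Q(Y_l)-1)^2\le\eta^2E_0\big[t^4+Y_l^4e^{\eta Y_l^2}\mathbf 1\{|Y_l|>T\}\big]\le C\eta^2\big(w^4+e^{-T^2/8}\big)\le C\eta^2w^4.$$
The middle step uses $\eta\le1/16$ and $E_0[Y_l^4e^{3Y_l^2/16}]\le C$, which holds because $\operatorname{Var}Y_l\le2$.

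The Kullback–Leibler divergence is at most the chi-squared divergence. By the chain rule, the laws $\mathbb P_i$ of the whole sample satisfy
$$\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le Cn\nu\eta^2w^4.$$

We now use Theorem 2.5 of Tsybakov (2009). It states that if $b\ge2$ and $b^{-1}\sum_{i=1}^b\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le\alpha\log b$ with $0<\alpha<1/8$, then every rule has maximal error probability at least
$$\frac{\sqrt b}{1+\sqrt b}\Big(1-2\alpha-\sqrt{\frac{2\alpha}{\log b}}\Big).$$
Here $b\ge\lfloor\sqrt p\rfloor\ge3$, so the hypothesis holds with $\alpha=10^{-3}$ when $c$ is small. The displayed bound then exceeds $1/2$. ∎
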